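\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\card}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[1]{\langle #1 \rangle}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}
\newcounter{algorithm}

\title{Metric Multifairness Through One Averaging Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Kim, Reingold, and Rothblum \cite{krr} that switching
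subgradient descent learns a near-optimal \emph{metric multifair} linear
predictor from a small sample of an unknown similarity metric. We give a short,
self-contained proof for the same algorithm. The proof rests on one lemma about
averages over a random, possibly empty, set of rounds, which follows from
Markov's inequality in a few lines. The lemma controls the metric estimates, the
constraint checks, and the gradient noise alike. As a by-product, the iteration
bound improves from $O(B^2n^2\log(n/\delta)/\tau^2)$ to
$O(B^2(n^2+\log(1/\delta))/\tau^2)$, and to $O(B^2(n+\log(1/\delta))/\tau^2)$
with a larger step size.
\end{abstract}

\section{Introduction}

When a learned predictor helps decide who gets a loan or an interview, the people
affected may reasonably ask that like cases be decided alike. Dwork~\emph{et al.}
\cite{fta} made this request precise by requiring predictions to be Lipschitz in
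a similarity metric chosen for the task. Such a metric reflects human judgment,
however, and a learner can expect to see very few of its values.

Kim, Reingold, and Rothblum \cite{krr} showed that a few values go a long way.
Their notion of \emph{metric multifairness} asks for the Lipschitz condition on
average over each set of pairs in a large collection $\C$. Their main theorem
says that a variant of stochastic gradient descent meets all of these conditions,
with nearly the best possible loss, from a number of metric samples logarithmic
in $\card{\C}$.

The algorithm is easy to describe, but its analysis has many parts. The original
proof constructs dual multipliers and bounds a duality gap, which means
controlling the gradient noise against every hypothesis at once. Duality can be
avoided, as is known in the optimization literature \cite{bggm,lz,tg}. The
shortest proof we know how to assemble from that literature still uses three
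probabilistic arguments: one to show that each set in $\C$ receives many samples,
one to show that the average over those samples is accurate, and one for the
gradient noise.

In this work, we replace all three with one lemma. The idea is to \emph{never
bound a denominator}. To show that errors $X_i$ have a small average over a
random set $I$, we prove the strict inequality
$\card{\sum_{i\in I}X_i}<\eps\card{I}$ directly. This shows that $I$ is nonempty
and that the average is accurate, with no estimate of $\card{I}$. The rest of the
proof is one telescoping sum and convexity. We use no result from earlier work,
not even a concentration inequality.

\section{Setting}

\paragraph{Notation.}
We work in the model of \cite{krr}. Individuals are points $x\in\X\subseteq\R^n$
with $\norm{x}_1\le1$. Labeled examples come from a distribution $\D$ on
$\X\times[-1,1]$, and pairs of individuals from a distribution $\M$. We write
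$(x,x')\sim S$ for a draw from $\M$ conditioned on a set $S$. The metric
$d:\X\times\X\to[0,2]$ is unknown and arbitrary.

For a constant $B>0$, the hypotheses are $f_w(x)=\ip{w,x}$ with
$w\in\F=[-B,B]^n$. The loss $L(t,y)$ is convex and $g$-Lipschitz in $t$, where
$g=O(1)$, and $L'(t,y)\in[-g,g]$ denotes a subderivative in $t$. We put
$L(w)=\E_{(x,y)\sim\D}[L(f_w(x),y)]$. As in the analysis of \cite{krr}, the loss
and the constraints are evaluated on the linear score, so that both are convex in
$w$. Appendix~\ref{app:clip} discusses projecting the scores onto $[-1,1]$.

\subsection{Metric multifairness}

Let $\C$ be a finite collection of sets $S\subseteq\X\times\X$, called
\emph{comparisons}. It is \emph{$\gamma$-large} if each comparison has
probability at least $\gamma$ under $\M$. The \emph{residual} on $S$ is the
convex function
\[
R_S(w)=\E_{(x,x')\sim S}\big[\card{f_w(x)-f_w(x')}\big]
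      -\E_{(x,x')\sim S}\big[d(x,x')\big].
\]

\begin{definition}[Metric multifairness \cite{krr}]
The hypothesis $w$ is \emph{$(\C,d,\tau)$-metric multifair} if $R_S(w)\le\tau$
for every $S\in\C$.
\end{definition}

\subsection{Learning model}

\paragraph{Metric access.}
A \emph{metric sample} is a pair $(x,x')\sim\M$ together with a random score
$\Delta\in[0,2]$ whose mean, given the pair, is $d(x,x')$. These samples are the
learner's only source of information about $d$.

\paragraph{Data access.}
The learner may also draw labeled examples from $\D$ and, as in
\cite[Appendix~A.1]{krr}, unlabeled pairs from $\M$. All draws are independent.
We charge $O(n)$ time for a draw, and for testing whether a pair lies in a given
comparison.

\paragraph{Measuring optimality.}
Fix a minimizer $w_*$ of $L$ among the $(\C,d,0)$-metric multifair hypotheses in
$\F$; these form a compact set that contains $0$. We call $w$
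\emph{$(\C,\alpha)$-optimal} with respect to $\F$ if $L(w)\le L(w_*)+\alpha$.

\section{Learning by switching subgradient descent}

We state the guarantee for a range of step sizes that includes the one in
\cite{krr}.\footnote{The $O(\cdot)$ bounds are written for $\tau\le\min\{1,B\}$
and $\delta\le1/2$. Equation~\eqref{eq:params} gives exact values that work for
all $\tau>0$ and $\delta\in(0,1)$.}

\begin{theorem}\label{thm:main}
Let $\gamma,\tau,\delta>0$, let $\C$ be $\gamma$-large, and let
$0<\eta\le\tau/4$. With probability at least $1-\delta$,
Algorithm~\ref{alg:switch} with step size $\eta$ returns a hypothesis
$\bar w\in\F$ that is $(\C,d,\tau)$-metric multifair and
$(\C,3g\tau/10)$-optimal with respect to $\F$, using
\[
T=O\left(\frac{B^2n}{\eta\tau}+\frac{B^2\log(1/\delta)}{\tau^2}\right)
\text{ iterations}\quad\text{and}\quad
m=O\left(\frac{\log(\card{\C}/\delta)}{\gamma\tau^2}\right)
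\text{ metric samples.}
\]
An iteration draws at most one labeled example and can be carried out in time
$O\big(\card{\C}\cdot n\cdot B^2\log(T\card{\C}/\delta)/(\gamma\tau^2)\big)$.
\end{theorem}

The steps in \cite{krr} have size $\tau/M^2$ for a constraint and $\tau/(GM)$ for
the objective, where $M=2\sqrt n$ and $G=g\sqrt n$. This is
Algorithm~\ref{alg:switch} with $\eta=\tau/(4n)$, for which
$T=O(B^2(n^2+\log(1/\delta))/\tau^2)$. Thus Theorem~\ref{thm:main} contains
Theorem~2 of \cite{krr}, including its bounds on samples and running time.
Taking $\eta=\tau/4$ instead gives $T=O(B^2(n+\log(1/\delta))/\tau^2)$.

\begin{figure}[ht]
{\refstepcounter{algorithm}\label{alg:switch}%
\textbf{Algorithm~\thealgorithm:} Switching subgradient descent \cite{krr},
with the sampling written out}

\smallskip
\fbox{\parbox{0.97\textwidth}{
Draw $m$ metric samples. For each $S\in\C$, let $\hat d_S$ be the average score
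of those that lie in $S$.\\
Start from any $w_1\in\F$ and $K=\emptyset$. For $k=1,\dots,T$:
\begin{itemize}
\item Draw $s$ fresh pairs from $\M$. For each $S\in\C$, let $\hat R_S(w_k)$ be
the average of $\card{\ip{w_k,x-x'}}$ over those that lie in $S$, minus
$\hat d_S$.
\item If some $S_k\in\C$ has $\hat R_{S_k}(w_k)>4\tau/5$:
\hfill\texttt{// constraint step}
  \begin{itemize}
  \item draw fresh pairs from $\M$ until one of them, $(x,x')$, lies in $S_k$
  \item $v_k\gets\sgn(\ip{w_k,x-x'})\cdot(x-x')$
  \end{itemize}
\item Otherwise: \hfill\texttt{// objective step}
  \begin{itemize}
  \item add $k$ to $K$ and draw $(x,y)\sim\D$
  \item $v_k\gets(2/g)\cdot L'(\ip{w_k,x},y)\cdot x$
  \end{itemize}
\item $w_{k+1}\gets w_k-\eta v_k$, with each coordinate truncated to $[-B,B]$.
\end{itemize}
Return the average $\bar w$ of $w_k$ over $k\in K$.
\hfill\texttt{// empty averages are 0 throughout}
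}}
\end{figure}

The analysis follows a single quantity, the \emph{progress} $\ip{v_k,w_k-w_*}$ of
a step towards $w_*$. Since $\F$ is bounded, the expected progress averages to
less than $3\tau/5$ over a long run. Every constraint step has expected progress
more than $3\tau/5$. So there must be objective steps, and their expected
progress averages to less than $3\tau/5$. By convexity, this bounds the excess
loss of $\bar w$. The complete proof is in Appendix~\ref{app:analysis}.

\section{Related works and discussion}

The model, the theorem, and the algorithm in this form are due to
Kim~\emph{et al.} \cite{krr}. We keep two of their observations. The metric
enters each residual through one number that does not depend on $w$, and fairness
passes to $\bar w$ by convexity. They credit the switching method to Nesterov; it
goes back to Polyak \cite{polyak}.

The closest analysis to ours is that of Bayandina, Gasnikov, Gasnikova, and
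Matsievsky \cite[Theorem~1]{bggm}; see also \cite{bdgst}. They compare the
iterates with a fixed optimum, telescope the mirror descent inequality, and apply
the Azuma--Hoeffding inequality. They also conclude from a strict inequality that
some objective step occurs. Our utility argument is a Euclidean form of theirs,
arranged as an online-to-batch conversion \cite{zinkevich,ccg} so that the two
kinds of step are told apart only after the sum has been bounded. Their theorem
assumes exact constraint values. Tiapkin and Gasnikov \cite{tg} allow approximate
values, and Lan and Zhou \cite{lz} estimate them from samples. Two recent works
\cite{luo,upadhyay} lower the cost of such estimates by variance reduction.

To obtain the theorem of \cite{krr} from these results, one must still estimate
the conditional means on all comparisons from one shared sample. This is commonly
done in two stages, by bounding the number of samples in each set and the error
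given that number; see \cite[Appendix~A.1]{krr} and, for multi-group learning,
\cite{th}. Our proof has no counting stage, and the lemma that gives the
estimates also handles the gradient noise. This is the simplification we claim
over the combination of earlier arguments. The technique behind the lemma is
classical: it is the exponential moment method, as used for martingales by
Hoeffding, Azuma, and Freedman \cite{hoeffding,azuma,freedman}.

Finally, the better iteration bound comes from keeping the $\ell_1$ bound on the
steps. It controls their Euclidean length without a factor of $\sqrt n$. Paired
with the $\ell_\infty$ diameter of $\F$, it also bounds the progress
independently of $n$, which is why $n$ and $\log(1/\delta)$ add. In the
post-processing application of \cite{krr}, where $n$ is the number of
individuals, the number of iterations becomes linear in the size of the
population.

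\appendix

\section{Analysis of Algorithm~\ref{alg:switch}}\label{app:analysis}

\paragraph{Overview.}
Let $\eps=\tau/20$ and $T\ge2B^2n/(\eta\eps)$. Write $P_k=\ip{v_k,w_k-w_*}$ for
the progress of step $k$. Let $\mu_k$ be its expectation given everything that
happens before $v_k$ is sampled, including the choice of branch and of $S_k$. We
first derive fairness and utility from the two conditions
\begin{align}
\big|\hat R_S(w_k)-R_S(w_k)\big|&<2\eps
\quad\text{for all $S\in\C$ and $k\le T$},\label{eq:res}\\
\Big|\sum_{k=1}^T(P_k-\mu_k)\Big|&<\eps T.\label{eq:noise}
\end{align}
Section~\ref{app:avg} then shows that both hold with high probability.

\paragraph{Fairness analysis.}
For $k\in K$ and $S\in\C$, condition \eqref{eq:res} gives
$R_S(w_k)<4\tau/5+2\eps<\tau$. We show next that $K\neq\emptyset$, so
$R_S(\bar w)\le\tau$ by convexity.

\paragraph{Utility analysis.}
Both kinds of step have $\norm{v_k}_2\le\norm{v_k}_1\le2$, and truncation moves
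no coordinate away from $w_*$. Hence
\[
\norm{w_{k+1}-w_*}_2^2\le\norm{w_k-\eta v_k-w_*}_2^2
\le\norm{w_k-w_*}_2^2-2\eta P_k+4\eta^2 .
\]
Sum over $k$, and use $\norm{w_1-w_*}_2^2\le4B^2n$ and \eqref{eq:noise}:
\begin{equation}\label{eq:avg}
\frac1T\sum_{k=1}^T\mu_k<\eps+\frac1T\sum_{k=1}^TP_k
\le\eps+\frac{2B^2n}{\eta T}+2\eta\le2\eps+\frac\tau2=\frac{3\tau}5 .
\end{equation}
The vector $v_k$ is a subgradient at $w_k$ of the sampled convex function
$\phi(w)=\card{\ip{w,x-x'}}$ or $\phi(w)=(2/g)L(\ip{w,x},y)$, so
$P_k\ge\phi(w_k)-\phi(w_*)$. Taking the expectation over that sample,
\[
\mu_k\ge R_{S_k}(w_k)-R_{S_k}(w_*)\quad(k\notin K),\qquad
\mu_k\ge\frac2g\big(L(w_k)-L(w_*)\big)\quad(k\in K).
\]
For $k\notin K$, condition \eqref{eq:res} and $R_{S_k}(w_*)\le0$ give
$\mu_k>4\tau/5-2\eps>3\tau/5$. These terms all lie above the average in
\eqref{eq:avg}. Deleting them therefore leaves a nonempty set $K$, on which the
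average is still below $3\tau/5$. By convexity of $L$,
\[
L(\bar w)-L(w_*)\le\frac1{\card K}\sum_{k\in K}\big(L(w_k)-L(w_*)\big)
\le\frac g2\cdot\frac1{\card K}\sum_{k\in K}\mu_k<\frac{3g\tau}{10}.
\]

\subsection{Averaging over a random set of rounds}\label{app:avg}

Consider a random process that runs in rounds, some of which are \emph{counted}.
The \emph{history} of a round is everything that happened before it.

\begin{lemma}\label{lem:avg}
Suppose that, given any history, round $i$ is counted with probability at least
$p$. Suppose that, given the history and that the round is counted, it produces
an error $X_i$ with mean $0$ and $\card{X_i}\le b$. Fix
\[
N\ge N(p,b,\beta):=\Big\lceil\frac4p\Big(1+\frac b\eps\Big)^2\ln\frac2\beta\Big\rceil,
\]
and let $I$ be the set of counted rounds among the first $N$. With probability at
least $1-\beta$, we have $\card{\sum_{i\in I}X_i}<\eps\card I$, and in particular
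$I\neq\emptyset$.
\end{lemma}

\begin{proof}
Fix a sign $\sigma\in\{-1,1\}$. Let $Z_i=\sigma X_i-\eps$ if round $i$ is
counted, and $Z_i=0$ otherwise. Put $c=b+\eps$ and $\lambda=\eps/(2c^2)$, so that
$\card{Z_i}\le c$ and $\card{\lambda Z_i}\le1$. Let $p_i\ge p$ be the probability
that round $i$ is counted, given its history. Since $e^z\le1+z+z^2$ for
$\card z\le1$,
\[
\E\big[e^{\lambda Z_i}\mid\text{history}\big]
\le1+p_i(-\lambda\eps+\lambda^2c^2)
=1-\frac{p_i\eps^2}{4c^2}\le e^{-p\eps^2/(4c^2)}.
\]
Apply Markov's inequality, and then this bound to rounds $N,\dots,1$ in turn:
\[
\Pr\Big[\sigma\sum_{i\in I}X_i\ge\eps\card I\Big]
=\Pr\Big[\sum_{i=1}^NZ_i\ge0\Big]
\le\E\Big[\prod_{i=1}^Ne^{\lambda Z_i}\Big]
\le e^{-Np\eps^2/(4c^2)}\le\frac\beta2 .
\]
Add the bounds for the two signs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose
\begin{equation}\label{eq:params}
T=\max\Big\{\Big\lceil\tfrac{2B^2n}{\eta\eps}\Big\rceil,\,
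N\big(1,8B,\tfrac\delta4\big)\Big\},\qquad
m=N\big(\gamma,2,\tfrac{\delta}{4\card\C}\big),\qquad
s=N\big(\gamma,2B,\tfrac{\delta}{4T\card\C}\big).
\end{equation}
Then $T$ and $m$ have the stated orders. Apply Lemma~\ref{lem:avg} to the first
row below for each $S$, to the second for each $S$ and $k$, and to the third
once. In each case, the error is the observed value minus its mean.
\begin{center}
\small
\begin{tabular}{llllll}
\toprule
Rounds & Counted & Value & Mean & $p$ & $b$\\
\midrule
the $m$ metric samples & if in $S$ & $\Delta$
  & $\E_S[d(x,x')]$ & $\gamma$ & $2$\\
the $s$ pairs of iteration $k$ & if in $S$ & $\card{\ip{w_k,x-x'}}$
  & $\E_S[\card{\ip{w_k,x-x'}}]$ & $\gamma$ & $2B$\\
the $T$ draws of $v_k$ & always & $P_k$
  & $\mu_k$ & $1$ & $8B$\\
\bottomrule
\end{tabular}
\end{center}
In the second row, $w_k$ is fixed before the pairs are drawn, and the values lie
in $[0,2B]$. In the third,
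$\card{P_k}\le\norm{v_k}_1\norm{w_k-w_*}_\infty\le4B$. By a union bound, each row
fails with probability at most $\delta/4$. The first two rows give
\eqref{eq:res} and the third gives \eqref{eq:noise}, so fairness and utility
follow as above.

It remains to bound the time per iteration. Computing all the residual estimates
takes $O(\card\C ns)$ time. The probability that some constraint step needs more
than $s$ draws to hit $S_k$ is at most $Te^{-\gamma s}\le\delta/4$. If we halt in
that event, every iteration takes $O(\card\C ns)$ time, and the total failure
probability is at most $\delta$.
\end{proof}

\section{Projecting predictions}\label{app:clip}

In \cite{krr}, a score $t$ becomes a prediction through the projection $\pi(t)$
onto $[-1,1]$, and the loss is specified only on that interval. For $B\le1$ the
projection does nothing. For larger $B$, extend the loss by
\[
L(t,y)=L(\pi(t),y)+g\card{t-\pi(t)}.
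\]
The extension has slope $-g$ to the left of $[-1,1]$ and slope $g$ to the right,
so it is convex and $g$-Lipschitz. Projection increases neither this loss nor the
distance between two scores. Hence $\pi\circ f_{\bar w}$ inherits both guarantees
of Theorem~\ref{thm:main}.

The benchmark $w_*$ has to be the optimum of the convex program, as it is in the
proof in \cite{krr}. The algorithm cannot in general compete with hypotheses that
become fair only after projection. For example, let $n=1$, $B=2$, $\tau<1/5$, and
$\X=\{1/2,1\}$. Let every label be $1$, with $L(t,y)=\card{t-y}$. Let $\M$ be
concentrated on the pair $(1/2,1)$, with $\Delta=d(1/2,1)=\tau$, and let
$\C=\{\X\times\X\}$. Start at $w_1=0$. The iterate rises by at most $\tau/2$ when
$w_k\le18\tau/5$, and otherwise falls by $\eta/2$. It therefore stays in
$[0,5\tau]$, where projection has no effect, and the output has loss at least
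$1-5\tau$. Yet $\pi\circ f_2$ is the constant $1$, which is perfectly fair and
has zero loss.

\end{document}
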